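\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{A Direct Convergence Proof for Distributed Resource Allocation Over Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yi, Lei and Hong introduced a stochastic approximation (SA) algorithm for resource allocation (RA) over random graphs, with noisy gradients, noisy resource data and noisy channels. Their main theorem states that the allocations converge to the optimum with probability one. Its proof uses a projected ordinary differential equation (ODE), LaSalle's invariance principle and the Kushner--Yin theorem on constrained SA. We prove the theorem by applying the Robbins--Siegmund lemma twice: to the squared distance of the state from a noise-free trajectory, and then to the squared distance of the allocation error from a small ball. When a Lagrange multiplier exists, which is the case covered by the original proof, the noise-free trajectory is constant and nothing more is needed. The hypotheses of the theorem do not guarantee a multiplier, and we settle the remaining case by an elementary deterministic argument.
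\end{abstract}
\end{frontmatter}

\section{Introduction}

In a resource allocation (RA) problem, several agents divide a fixed total resource so as to minimize the sum of their private costs. A distributed algorithm has to find the optimal division without a coordinator. A standard design lets each agent keep its own copy of the price of the resource, and updates allocations and prices by gradient steps of Arrow--Hurwicz type \cite{AHU}.

Stochastic approximation (SA) allows such a scheme to work with uncertain data. Yi, Lei and Hong \cite{YLH} treated random graphs, channel noise and observation noise together, and their main result \cite[Theorem 3.5]{YLH} is almost sure convergence for strictly convex costs. They bound the iterates by a supermartingale argument, analyze a projected ODE by LaSalle's principle, and return to the iterates through the constrained SA theory of \cite{KY}. Lei, Chen and Fang \cite{LCF} also use constrained SA theory for a related consensus problem. Ryu, Yuan and Yin \cite{RYY} prove convergence of stochastic descent--ascent for functions that have a saddle point and are strictly convex in the primal variable, again by way of a continuous-time analysis. For a different, deterministic primal--dual method, Malitsky \cite{Mal} studies averaged iterates when there is no saddle point.

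The ODE is brought in because the natural Lyapunov function measures the error of the whole state, while its decrease controls only a part of that error. The usual supermartingale argument therefore gives convergence of the allocations only along a subsequence. There is also a separate issue. The proof of \cite[Theorem 3.1]{YLH} infers the existence of a Lagrange multiplier from the solvability of the problem, and this inference can fail under the stated assumptions (Example \ref{exa}). All references to \cite{YLH} are to the arXiv version.

This paper makes two contributions. (i) The ODE, the invariance principle and the constrained SA theorem are replaced by one inequality, \eqref{second} below, which comes from the triangle inequality. The only convergence theorem we quote is the Robbins--Siegmund lemma \cite{RS}, which \cite{YLH} uses as well. (ii) The case without a multiplier is settled, so the theorem is obtained under its stated hypotheses.

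Several ingredients are borrowed. The compact form of the algorithm and the first supermartingale follow \cite{YLH}, except that we keep a negative term discarded there. Liu, Xie and Zhang \cite{LXZ} apply the Robbins--Siegmund lemma to the squared distance from an interval, assuming a restoring drift and a pathwise bound on the increments. We use the same kind of function with a drift that has no sign but is summable; it takes the place of an excursion argument such as that of \cite{BT}. Comparison with an unperturbed trajectory, and the fact that a monotone flow does not speed up, are classical \cite{Bre,PS}. The averaging used for (ii) is the suffix averaging of Shamir and Zhang \cite{SZ}, with weights as in \cite{Ora}.

Section 2 recalls the problem and the algorithm. Section 3 proves the theorem and is complete in itself whenever a multiplier exists. Section 4 treats problems without multipliers, and Section 5 concludes.

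\section{Problem Formulation and Algorithm}

We write $col\{x_1,\dots,x_n\}$ for stacked vectors, $\mathbf{1}_n$ for the vector of ones and $\otimes$ for the Kronecker product. Norms are Euclidean. For a nonempty closed convex set $K$, let $P_K$ be the projection onto $K$, and let $N_K(y)=\{v:\ip{v}{y'-y}\le 0\ \forall y'\in K\}$ be the normal cone at $y\in K$. Recall that
\begin{equation}\label{pro}
\|P_K(x)-P_K(x')\|\le\|x-x'\|,\qquad\quad y=P_K(x)\iff x-y\in N_K(y).
\end{equation}
The letter $C$ stands for finite deterministic constants that do not depend on time and may change from line to line.

\subsection{Problem Formulation}

Agent $i\in\{1,\dots,n\}$ has a cost $f_i:\R^m\to\R$, a resource $d_i\in\R^m$ and a constraint set $\Omega_i\subset\R^m$. The RA problem is
\begin{equation}\label{problem}
\min\ \sum_{i=1}^n f_i(x_i)\qquad\text{subject to}\qquad \sum_{i=1}^n x_i=\sum_{i=1}^n d_i,\quad x_i\in\Omega_i .
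\end{equation}
Assumptions \ref{assp}--\ref{asscn} restate those of \cite{YLH}.

\begin{assum}\label{assp}
Problem \eqref{problem} has a solution. Each $f_i$ is strictly convex and differentiable, with a globally Lipschitz gradient.
\end{assum}

\begin{assum}\label{assset}
Each $\Omega_i$ is closed and convex. It has nonempty interior and is given by finitely many $C^1$ convex inequalities whose active gradients are linearly independent at each point.
\end{assum}

Only the first sentence of Assumption \ref{assset} will be used. By strict convexity the solution $X^*=col\{x_1^*,\dots,x_n^*\}$ is unique. A \emph{multiplier} is a vector $\lambda^*\in\R^m$ with
\begin{equation}\label{kkt}
\lambda^*-\nabla f_i(x_i^*)\in N_{\Omega_i}(x_i^*),\qquad i=1,\dots,n.
\end{equation}

Let $a_{ij}(k)=1$ if agent $i$ hears agent $j\ne i$ at time $k$, and $a_{ij}(k)=0$ otherwise. The Laplacian $L(k)$ has off-diagonal entries $-a_{ij}(k)$ and zero row sums.

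\begin{assum}\label{assg}
The matrices $L(k)$ are i.i.d. Their mean $\bar L$ is symmetric, and its second smallest eigenvalue is positive.
\end{assum}

\subsection{SA-based Distributed Algorithm}

With gradient noise $\nu_i$, resource noise $\delta_i$ and channel noises $\zeta_{ij},\omega_{ij}$, the algorithm of \cite{YLH} reads
\begin{equation}\label{alg}
\begin{aligned}
x_i(k+1)&=P_{\Omega_i}\big(x_i(k)+\alpha_k[\lambda_i(k)-\nabla f_i(x_i(k))-\nu_i(k)]\big),\\
\lambda_i(k+1)&=\lambda_i(k)+\alpha_k\Big[d_i+\delta_i(k)-x_i(k)-\sum_j a_{ij}(k)\big(\lambda_i(k)-\lambda_j(k)-\zeta_{ij}(k)\big)\\
&\hspace{4.5cm}-\sum_j a_{ij}(k)\big(z_i(k)-z_j(k)-\omega_{ij}(k)\big)\Big],\\
z_i(k+1)&=z_i(k)+\alpha_k\sum_j a_{ij}(k)\big(\lambda_i(k)-\lambda_j(k)-\zeta_{ij}(k)\big).
\end{aligned}
\end{equation}
The step sizes are deterministic and satisfy
\begin{equation}\label{step}
\alpha_k>0,\qquad \sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty .
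\end{equation}
Let $\mathcal F_k$, $k\ge-1$, be generated by the initial values and by all graphs and noises up to time $k$. Put $\mathcal F'_{k-1}=\sigma\{\mathcal F_{k-1},L(k)\}$ and $E_k=E[\,\cdot\,|\mathcal F_{k-1}]$.

\begin{assum}\label{assd}
For each $i$, the vectors $\delta_i(k)$ are i.i.d., centered and square integrable.
\end{assum}

\begin{assum}\label{asscn}
There are constants $\mu,c$ such that, for all $i,j,k$:

(i) $\zeta_{ij}(k)$ and $\omega_{ij}(k)$ have mean zero given $\mathcal F'_{k-1}$;

(ii) their second moments given $\mathcal F'_{k-1}$ are at most $\mu^2$;

(iii) $E_k\nu_i(k)=0$ and $E_k\|\nu_i(k)\|^2\le c(1+\|x_i(k)\|^2)$;

(iv) the sequences $\{L(k)\}$ and $\{\delta_i(k)\}$ are independent, and $L(k)$ and $\delta_i(k)$ are independent of $\mathcal F_{k-1}$.
\end{assum}

\section{Convergence Analysis}

Assumptions \ref{assp}--\ref{asscn} and \eqref{step} are in force from now on. Lemma \ref{lemref} provides a noise-free trajectory near the optimum, and Lemma \ref{lemnoise} bounds the noise. Lemma \ref{lembound} and Theorem \ref{thmcov} are the two applications of the Robbins--Siegmund lemma, which is stated in the Appendix.

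Let $X,\Lambda,Z,D,\nu,\delta$ be the stacks of $x_i,\lambda_i,z_i,d_i,\nu_i,\delta_i$, and let $\zeta,\omega$ be the stacks of $\sum_ja_{ij}\zeta_{ij}$ and $\sum_ja_{ij}\omega_{ij}$. Put $S=col\{X,\Lambda,Z\}$, $f(X)=\sum_if_i(x_i)$ and
\[
\Omega=\prod_i\Omega_i,\qquad \Phi=\Omega\times\R^{mn}\times\R^{mn},\qquad M=\bar L\otimes I_m,\qquad W(k)=(L(k)-\bar L)\otimes I_m .
\]
Then \eqref{alg} becomes $S(k+1)=P_\Phi\big(S(k)+\alpha_k[J(S(k))+\xi(k)]\big)$, where
\[
J(S)=\begin{pmatrix}\Lambda-\nabla f(X)\\ D-X-M(\Lambda+Z)\\ M\Lambda\end{pmatrix},\qquad
\xi=\begin{pmatrix}-\nu\\ \delta+\zeta+\omega-W(\Lambda+Z)\\ W\Lambda-\zeta\end{pmatrix}.
\]
By Assumption \ref{assg}, $M$ is symmetric positive semidefinite with kernel $\{\mathbf 1_n\otimes\lambda:\lambda\in\R^m\}$. The resource constraint says that $D-X$ is orthogonal to this kernel. We may therefore fix $Z^*$ with $MZ^*=D-X^*$.

The map $J$ is Lipschitz, say with constant $\ell$. Let $\rho(X,X')=\ip{X-X'}{\nabla f(X)-\nabla f(X')}$. This function is continuous, and it is positive for $X\ne X'$ by strict convexity. Since the cross terms cancel,
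\begin{equation}\label{mono}
\ip{S-S'}{J(S)-J(S')}=-\rho(X,X')-\ip{\Lambda-\Lambda'}{M(\Lambda-\Lambda')}\le-\rho(X,X').
\end{equation}

A \emph{reference trajectory} is a deterministic sequence satisfying
\[
\tilde S(k+1)=P_\Phi\big(\tilde S(k)+\alpha_kJ(\tilde S(k))\big),\qquad k\ge0,
\]
for which $\tilde X(k)$, $M\tilde\Lambda(k)$ and $\tilde Z(k)$ are bounded.

\begin{lem}\label{lemref}
For every $\varepsilon>0$ there is a reference trajectory with $\|\tilde X(k)-X^*\|\le\varepsilon$ for all $k$.
\end{lem}

{\bf Proof when a multiplier exists}: Let $S^*=col\{X^*,\mathbf 1_n\otimes\lambda^*,Z^*\}$. The first block of $J(S^*)$ lies in $N_\Omega(X^*)$ by \eqref{kkt}, and the other two vanish. By \eqref{pro}, the constant sequence $\tilde S(k)=S^*$ is a reference trajectory. \hfill$\blacksquare$

\medskip
Section 4 proves the lemma without a multiplier.

\subsection{Noise property}

\begin{lem}\label{lemnoise}
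$E_k\xi(k)=0$ and $E_k\|\xi(k)\|^2\le C\big(1+\|X(k)\|^2+\|M\Lambda(k)\|^2+\|Z(k)\|^2\big)$.
\end{lem}

{\bf Proof}: It suffices to treat each summand of $\xi(k)$ separately. For $\nu(k)$ and $\delta(k)$, use Assumptions \ref{assd} and \ref{asscn}(iii),(iv). The factor $a_{ij}(k)\in\{0,1\}$ is $\mathcal F'_{k-1}$-measurable, so $a_{ij}(k)\zeta_{ij}(k)$ and $a_{ij}(k)\omega_{ij}(k)$ have mean zero and second moment at most $\mu^2$ given $\mathcal F'_{k-1}$, hence also given $\mathcal F_{k-1}$. Finally, $S(k)$ is $\mathcal F_{k-1}$-measurable and $E_kW(k)=0$. The matrix $W(k)$ takes finitely many values and vanishes on $\ker M$, so $\|W(k)y\|\le C\|My\|$ for all $y$. \hfill$\blacksquare$

\medskip
For bounded $S(0)$, it follows by induction that every $S(k)$ is square integrable. A general random $S(0)$ reduces to this case by restricting to the events $\{\|S(0)\|\le s\}\in\mathcal F_{-1}$, $s=1,2,\dots$.

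\subsection{Stability}

Given a reference trajectory, put
\[
\Delta(k)=S(k)-\tilde S(k),\qquad Y(k)=J(S(k))-J(\tilde S(k))+\xi(k).
\]
Lemma \ref{lemnoise} and the boundedness of $\tilde X(k)$, $M\tilde\Lambda(k)$ and $\tilde Z(k)$ give
\begin{equation}\label{Y}
\|E_kY(k)\|\le\ell\|\Delta(k)\|,\qquad E_k\|Y(k)\|^2\le C(1+\|\Delta(k)\|^2).
\end{equation}

\begin{lem}\label{lembound}
With probability one, $\Delta(k)$ is bounded and $\sum_k\alpha_k\,\rho(X(k),\tilde X(k))<\infty$.
\end{lem}

{\bf Proof}: By \eqref{pro}, $\|\Delta(k+1)\|\le\|\Delta(k)+\alpha_kY(k)\|$. Square this and use $E_k\xi(k)=0$, \eqref{mono} and \eqref{Y}:
\[
E_k\|\Delta(k+1)\|^2\le(1+C\alpha_k^2)\|\Delta(k)\|^2+C\alpha_k^2-2\alpha_k\,\rho(X(k),\tilde X(k)).
\]
Both claims follow from Lemma \ref{RS}. \hfill$\blacksquare$

\subsection{Convergence}

\begin{thm}[{\cite[Theorem 3.5]{YLH}}]\label{thmcov}
Under Assumptions \ref{assp}--\ref{asscn} and \eqref{step}, and for any finite initial values, the iterates of \eqref{alg} satisfy
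\[
\lim_{k\to\infty}x_i(k)=x_i^*\quad a.s.,\qquad i=1,\dots,n.
\]
\end{thm}

{\bf Proof}: Fix $\varepsilon>0$ and a reference trajectory as in Lemma \ref{lemref}. Let $B$ be the closed ball of radius $\varepsilon$ about the origin, and put
\[
e_k=X(k)-\tilde X(k),\qquad b_k=\|e_k-P_B(e_k)\|=\max\{\|e_k\|-\varepsilon,0\}.
\]
By Lemma \ref{lembound}, on almost every sample path the pairs $(X(k),\tilde X(k))$ stay in a compact set. Hence $b_k$ is bounded, and $\rho(X(k),\tilde X(k))$ is bounded away from zero over those $k$ for which $b_k>0$. The second claim of that lemma then gives
\begin{equation}\label{sum}
\sum_k\alpha_kb_k<\infty\quad a.s.
\end{equation}

Let $Y_1(k)$ be the first block of $Y(k)$. By \eqref{pro} and the triangle inequality,
\[
\|e_{k+1}\|\le\|e_k+\alpha_kY_1(k)\|\le\varepsilon+\|e_k-P_B(e_k)+\alpha_kY_1(k)\| .
\]
Thus $b_{k+1}\le\|e_k-P_B(e_k)+\alpha_kY_1(k)\|$. Squaring and using \eqref{Y}, we get
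\begin{equation}\label{second}
E_kb_{k+1}^2\le b_k^2+2\ell\,\alpha_kb_k\|\Delta(k)\|+C\alpha_k^2(1+\|\Delta(k)\|^2).
\end{equation}
Since $\Delta(k)$ is a.s.\ bounded, the last two terms are a.s.\ summable by \eqref{sum} and \eqref{step}. So $b_k$ converges a.s.\ by Lemma \ref{RS}. Its limit is zero, by \eqref{sum} and $\sum_k\alpha_k=\infty$. Therefore $\limsup_k\|X(k)-X^*\|\le2\varepsilon$ a.s. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. \hfill$\blacksquare$

\section{Problems Without Multipliers}

A multiplier exists if the sets $\Omega_i$ are polyhedra, as in the demand response example of \cite{YLH}, or if some feasible allocation is interior to $\Omega$ \cite[Theorem 28.2]{Roc}. It need not exist in general.

\begin{exa}\label{exa}
Take $n=m=2$, $\Omega_1=\Omega_2=\{x:\|x\|^2\le1\}$ and $d_1=d_2=(1,0)^T$, with $f_1(x)=\frac12\|x\|^2$ and $f_2(x)=\frac12\|x-(0,1)^T\|^2$. The only feasible allocation is $x_1=x_2=(1,0)^T$, and Assumptions \ref{assp} and \ref{assset} hold. Both normal cones lie on the first axis, so \eqref{kkt} would force the second coordinate of $\lambda^*$ to equal both $0$ and $-1$.
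\end{exa}

For such problems the ODE of \cite{YLH} has no equilibrium. We use a slowly moving trajectory instead. Along it the function
\[
H(S)=f(X)+\ip{\Lambda}{D-X-MZ-\tfrac12M\Lambda}
\]
cannot fall much below $f^*=f(X^*)$, and this keeps $X$ near $X^*$. Note that $H$ is convex in $U=col\{X,Z\}$ and concave in $\Lambda$, and that the corresponding blocks of $J$ are $-\nabla_UH$ and $\nabla_\Lambda H$.

\medskip
{\bf Proof of Lemma \ref{lemref} in general}: We may assume $\varepsilon<1$ and replace $\Omega$ by its intersection with the closed unit ball about $X^*$. Indeed, a projection onto the smaller set that lands in the interior of the ball is also the projection onto the original set. Fix $\eta\in(0,1]$. The constants $C$ below depend neither on $\eta$ nor on any time index. We drop the tildes, write time as a subscript, mark blocks by superscripts, and put $h_k=H(S_k)$.

\medskip
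\emph{Step 1: the initial point.} Let $\Pi$ be the orthogonal projector onto $\ker M$, and let $X_0$ minimize $f(X)+\frac\theta2\|\Pi(D-X)\|^2$ over the compact set $\Omega$. The minimum is at most $f^*$. As $\theta\to\infty$, every cluster point of the minimizers is therefore feasible with cost at most $f^*$, and so equals $X^*$. Fix $\theta>0$ so large that $\|X_0-X^*\|\le\eta$ and $f(X_0)\ge f^*-\eta$. Set
\[
\Lambda_0=\theta\,\Pi(D-X_0),\qquad Z_0=Z^*,\qquad r_0=col\{0,X^*-X_0,0\}.
\]
Then $M\Lambda_0=0$, and the optimality of $X_0$ gives $\Lambda_0-\nabla f(X_0)\in N_\Omega(X_0)$. Hence
\begin{equation}\label{start}
J(S_0)-r_0\in N_\Phi(S_0),\qquad\|r_0\|\le\eta,\qquad h_0=f(X_0)+\theta\|\Pi(D-X_0)\|^2\ge f^*-\eta .
\end{equation}

\emph{Step 2: the trajectory is slow.} Define $S_{k+1}=P_\Phi(S_k+\alpha_kJ(S_k))$ and
\[
V_k=(S_{k+1}-S_k)/\alpha_k,\qquad r_{k+1}=V_k+J(S_{k+1})-J(S_k).
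\]
By \eqref{pro} and \eqref{start}, for all $k\ge0$,
\begin{equation}\label{normal}
J(S_k)-V_k\in N_\Phi(S_{k+1}),\qquad J(S_k)-r_k\in N_\Phi(S_k).
\end{equation}
The second inclusion means $S_k=P_\Phi(S_k+\alpha_k[J(S_k)-r_k])$, so $\|V_k\|\le\|r_k\|$ by \eqref{pro}. By \eqref{mono}, $\|r_{k+1}\|^2\le(1+\ell^2\alpha_k^2)\|V_k\|^2$. Since $\sum_k\alpha_k^2<\infty$,
\begin{equation}\label{slow}
\|V_k\|\le\|r_k\|\le C\eta .
\end{equation}
In particular $M\Lambda_k=V_k^Z$ and $M(Z_k-Z^*)=X^*-X_k-V_k^\Lambda-V_k^Z$ have norm at most $C$. As $Z_k-Z^*$ lies in the range of $M$, we also have $\|U_k\|\le C$. So $\{S_k\}$ is a reference trajectory for the truncated set.

\medskip
\emph{Step 3: a convexity inequality.} Let $S'\in\Phi$, and put $R(X',X)=f(X')-f(X)-\ip{\nabla f(X)}{X'-X}\ge0$. Changing first $U$, and then $\Lambda$ with the help of concavity, gives
\[
H(S')-h_j\ge R(X',X_j)+\ip{\nabla_UH(S_j)}{U'-U_j}+\ip{\nabla_\Lambda H(S')}{\Lambda'-\Lambda_j}.
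\]
Split $U'-U_j=(U'-U_{j+1})+(U_{j+1}-U_j)$, and apply the two inclusions \eqref{normal} to the two parts. The middle term is then at least $\ip{V_j^U}{U_{j+1}-U'}-\alpha_j\ip{r_j^U}{V_j^U}$. By \eqref{slow},
\begin{equation}\label{key}
H(S')-h_j\ge R(X',X_j)+\ip{V_j^U}{U_{j+1}-U'}+\ip{\nabla_\Lambda H(S')}{\Lambda'-\Lambda_j}-C\alpha_j\eta^2 .
\end{equation}

\emph{Step 4: $h_T\ge f^*-C\eta$ for every $T\ge0$.} Take the weights $\beta_k=\alpha_k$ for $k<T$ and $\beta_T=1/\eta$. For $0\le j\le T$ put
\[
\tau_j=\sum_{k=j}^T\beta_k\ge\frac1\eta,\qquad \bar h_j=\frac1{\tau_j}\sum_{k=j}^T\beta_kh_k,\qquad \bar U_j=\frac1{\tau_j}\sum_{k=j}^T\beta_kU_k .
\]
For $j\le k\le T$ we have $\nabla_\Lambda H(S_k)=V_k^\Lambda$ and $\Lambda_k-\Lambda_j=\sum_{i=j}^{k-1}\beta_iV_i^\Lambda$. Hence, by \eqref{slow},
\[
\sum_{k=j}^T\beta_k\ip{\nabla_\Lambda H(S_k)}{\Lambda_k-\Lambda_j}=\frac12\Big\|\sum_{k=j}^T\beta_kV_k^\Lambda\Big\|^2-\frac12\sum_{k=j}^T\beta_k^2\|V_k^\Lambda\|^2\ge-C .
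\]
Averaging \eqref{key} over $S'=S_j,\dots,S_T$ with these weights thus yields
\begin{equation}\label{avg}
\bar h_j-h_j\ge\ip{V_j^U}{U_{j+1}-\bar U_j}-C/\tau_j-C\alpha_j\eta^2 .
\end{equation}
For $j=0$, together with \eqref{start} and \eqref{slow}, this gives $\bar h_0\ge f^*-C\eta$.

Now put $\psi_j=\|U_j-\bar U_j\|^2/(2\tau_j)$ and, for $j<T$,
\[
\gamma_j=\frac1{\tau_{j+1}}-\frac1{\tau_j}=\frac{\alpha_j}{\tau_j\tau_{j+1}} .
\]
Since $\bar U_j-\bar U_{j+1}=(\alpha_j/\tau_j)(U_j-\bar U_{j+1})$ and $\|U_k\|\le C$,
\[
\frac{\ip{U_{j+1}-U_j}{U_{j+1}-\bar U_j}}{\tau_{j+1}}\ge\frac{\|U_{j+1}-\bar U_j\|^2-\|U_j-\bar U_j\|^2}{2\tau_{j+1}}\ge\psi_{j+1}-\psi_j-C\gamma_j .
\]
Multiplying \eqref{avg} by $\alpha_j/\tau_{j+1}$, we therefore obtain
\[
\bar h_{j+1}-\bar h_j=\frac{\alpha_j}{\tau_{j+1}}(\bar h_j-h_j)\ge\psi_{j+1}-\psi_j-C\gamma_j-C\eta\alpha_j^2 .
\]
Sum over $j<T$. As $\psi_T=0$, $\psi_0\le C\eta$ and $\sum_j\gamma_j\le\eta$, we get $h_T=\bar h_T\ge\bar h_0-C\eta\ge f^*-C\eta$.

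\medskip
\emph{Step 5: conclusion.} At $S'=col\{X^*,0,Z^*\}$ we have $H(S')=f^*$ and $\nabla_\Lambda H(S')=0$. So \eqref{key} with $j=T$ gives
\[
R(X^*,X_T)\le f^*-h_T+C\eta\le C\eta\qquad\text{for all }T.
\]
The function $R(X^*,\cdot)$ is continuous on the compact set $\Omega$, and by strict convexity it vanishes only at $X^*$. For small enough $\eta$ it follows that $\|X_T-X^*\|\le\varepsilon$ for all $T$. \hfill$\blacksquare$

\section{Conclusions}

The convergence theorem of \cite{YLH} follows from two supermartingale inequalities. The first shows that the steps taken far from the optimum have finite total step size. That makes the drift in the second summable, and convergence of the whole sequence of allocations follows. The argument needs no continuous-time limit and no regularity of the constraint sets beyond closedness and convexity. Because it compares the iterates with a trajectory, it also covers problems that have no multiplier.

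\section*{Appendix}
\setcounter{thm}{0}
\renewcommand{\thethm}{A.\arabic{thm}}

\begin{lem}[Robbins--Siegmund {\cite[Theorem 1]{RS}}]\label{RS}
Let $v_k,s_k,w_k,y_k$ be nonnegative random variables adapted to a filtration $\{\mathcal G_k\}$. Suppose that, almost surely,
\[
E[v_{k+1}|\mathcal G_k]\le(1+s_k)v_k+w_k-y_k\quad\text{for all }k,\qquad\sum_k(s_k+w_k)<\infty .
\]
Then, almost surely, $v_k$ converges to a finite limit and $\sum_ky_k<\infty$.
\end{lem}

Both applications above use $\mathcal G_k=\mathcal F_{k-1}$.

\end{document}
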